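# Betting Forever or Betting to Ruin: Probability Weighting near the No-Betting Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability weighting can make betting efficient among agents with common beliefs and no aggregate uncertainty. We ask whether this betting lasts. We study interior Pareto optima of an infinite-horizon sunspot economy with recursive Rank-Dependent Utility (RDU) and a common discount factor. If some agent maximizes expected utility, everyone who overweights some probability is ruined. With two agents, the log ratio of marginal utilities is a random walk.

Our main result concerns $n\ge3$ agents with logarithmic utility. Their smooth, nearly identical weighting functions lie just past a nondegenerate threshold at which an $n$-person raffle becomes the first profitable bet. If the elasticity of the threshold weighting function has positive slope at $1/n$, as in Allais's common-ratio effect, exactly one agent is ruined and total betting volume is finite. If the slope is negative, everyone survives and betting continues forever. The long-run distribution of consumption then approaches an explicit nondegenerate law as the distance to the threshold vanishes. Nudging agents toward expected utility can turn the second outcome into the first.

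*Key Words and Phrases:* Betting, Pareto Optimality, Rank-Dependent Utility, Survival, Common-Ratio Effect.

*JEL Classification:* D51, D61, D81.

## 1. Introduction

A theory of speculative trade has to explain both why it starts and why it does not stop. Under Expected Utility (EU) and without aggregate uncertainty, risk-averse agents bet only if they disagree (see Billot et al., 2000). Disagreement, however, tends to remove its own effects, because agents with less accurate beliefs lose their wealth (Sandroni, 2000; Blume and Easley, 2006). With fixed i.i.d. beliefs and a common discount factor, log ratios of marginal utilities are random walks. Either nobody bets, or the smallest consumption share tends to zero in probability.

Beißner, Boonen and Ghossoub (2024, 2026) give a different reason for betting to start. They show that the probability weighting of Quiggin (1982) generates efficient bets under common beliefs, first between two RDU agents and then between one RDU agent and several EU agents. They interpret weighting as an endogenous form of disagreement, and they consider a planner who reduces it by education. Their models have one period. This leaves open whether such betting also eliminates itself, and what education does in the long run.

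We study these questions in the infinite-horizon version of their economy. In the two configurations that they consider, the analogy with disagreement holds. An EU agent ruins everyone who overweights any probability (Theorem 3.1). With two agents, the log ratio of marginal utilities is an explicit random walk (Theorem 3.2). These results allow any continuous, strictly increasing weighting functions and any differentiable, strictly concave utilities satisfying an Inada condition.

With three or more agents the analogy can fail. Theorem 4.2 considers $n\ge3$ agents with logarithmic utility. Their weighting functions are nearly identical and lie just past a smooth threshold function $T$, at which a fair $n$-person raffle is about to become profitable. Let $\mathcal E(q)=qT'(q)/T(q)$. For each discount factor, sufficiently close to the threshold, every interior Pareto optimum behaves as follows.

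- If $\mathcal E'(1/n)>0$, exactly one agent is ruined and betting dies out.
- If $\mathcal E'(1/n)<0$, all agents survive and bet at a positive rate forever. However small the bets, they produce long-run inequality of order one, whose limiting distribution we compute.

An increasing elasticity is the RDU form of the common-ratio effect (Segal, 1987; Prelec, 1998). Thus, in these economies, Allais-type behavior makes betting temporary, and its reverse makes betting permanent. Both cases occur for inverse S-shaped functions.

Survival under non-EU preferences has been studied for risk sensitivity (Anderson, 2005), ambiguity (Condie, 2008; Guerdjikova and Sciubba, 2015), and loss aversion (Easley and Yang, 2015). The closest coexistence results are those of Dindo (2019) and Borovička (2020), who combine Epstein–Zin preferences with heterogeneous beliefs. Ray and Robson (2012) obtain persistent gambling from concern for status. Our agents may be identical, know the true probabilities, and care only about their own consumption. Lauzier et al. (2026) study static jackpot allocations among RDU agents, and Tam, Ghossoub and Pesenti (2026) study finite-horizon optima under dynamic risk measures.

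The main difficulty is that RDU is not concave, so a Pareto optimum need not maximize a weighted sum of utilities (see Ghossoub, Ren and Wang, 2026, for a static example with aggregate risk). We instead bound the utility frontier from both sides and use necessary conditions at each history. We borrow self-generation from Abreu, Pearce and Stacchetti (1990), and variations of probabilities from Machina (1982). We also use a quantile inequality found in Bernard, Jiang and Wang (2014) and Embrechts, Liu and Wang (2018). Our supporting beliefs are related to those of Beißner and Werner (2023).

Section 2 describes the economy. Section 3 treats the two benchmark configurations, Section 4 contains the main theorem, and Section 5 discusses nudging. Section 6 concludes. Proofs are in the appendices.

## 2. The Economy

### 2.1. Preferences

There are $n$ agents and dates $t=0,1,\dots$. At each date $t\ge1$, an independent sunspot, uniform on $(0,1)$, is publicly observed. The aggregate endowment equals one at every date. Agent $i$ has a utility function $u_i$ and a weighting function $T_i$. All agents have the discount factor $\beta\in(0,1)$.

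**Assumption 2.1.** Each $T_i$ is continuous and strictly increasing, with $T_i(0)=0$ and $T_i(1)=1$. Each $u_i$ has a positive, continuous, strictly decreasing derivative on $(0,1]$, with $u_i'(0+)=\infty$. We normalize $u_i(1)=0$ and set $u_i(0)=u_i(0+)\in[-\infty,0)$.

The Choquet integral
$$I_i(Y)=\int_0^\infty T_i(\mathbb P(Y>z))\,dz-\int_{-\infty}^0\big[1-T_i(\mathbb P(Y>z))\big]\,dz$$
is additive over comonotonic variables and strictly monotone where it is finite. Write $I_{i,t}$ for its version conditional on the history at date $t$. Preferences are recursive, in the spirit of Epstein and Zin (1990):
$$V_{i,t}=(1-\beta)u_i(c_{i,t})+\beta I_{i,t}(V_{i,t+1}).\tag{2.1}$$
Precisely, $V_{i,t}$ is the decreasing limit, as $N\to\infty$, of the solutions of (2.1) with value zero at date $N$. Agent $i$ is an *EU agent* if $T_i$ is the identity.

### 2.2. Allocations

An *allocation* is an adapted process $(c_t)$ in the unit simplex $\Delta\subset\mathbb R^n$. It is *Pareto optimal* (PO) if no allocation weakly raises every $V_{i,0}$ and strictly raises one. It is *interior* if all $c_{i,t}>0$ a.s. and all $V_{i,0}$ are finite. Agent $i$ is *ruined* if $c_{i,t}\to0$, and *survives* otherwise.

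A *node* is a date together with a history. At a fixed node we drop $t$ and mark next-date variables by a prime. Probabilities, expectations and Choquet integrals are then conditional on the node.

Let $\mathcal V$ be the set of $v\in[-\infty,0]^n$ with $v\le V_0$ for some allocation. For $\mathcal W\subset[-\infty,0]^n$, let $B\mathcal W$ be the set of $v$ such that
$$v_i\le(1-\beta)u_i(c_i)+\beta I_i(W_i),\qquad i=1,\dots,n,$$
for some $c\in\Delta$ and some random vector $W$ with values in $\mathcal W$.

**Lemma 2.2.**

1. *$\mathcal V$ is compact and $B\mathcal V=\mathcal V$. If $\mathcal W\subset B\mathcal W$, then $\mathcal W\subset\mathcal V$.*
2. *At almost every node of an interior PO allocation, $V$ is a maximal point of $\mathcal V$.*
3. *At such a node, let $W^\theta$ be $\mathcal V$-valued random vectors with $I_i(W_i^\theta)\ge I_i(V_i')+\theta d_i+o(\theta)$ as $\theta\downarrow0$. Then $\sum_i d_i/u_i'(c_i)\le0$.*

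By compactness, some PO allocation weakly dominates equal division. With logarithmic utility, it is interior.

## 3. Betting and Survival

Let $\delta_i$ be the convex envelope of $\widetilde T_i(q)=1-T_i(1-q)$.

**Theorem 3.1.** *Suppose that there is at least one EU agent. At every interior PO allocation, $c_t$ converges a.s., and each EU agent has a positive limit. If $T_i(q)>q$ for some $q$, then agent $i$ is ruined a.s., and*
$$\liminf_{t\to\infty}\frac1t\log u_i'(c_{i,t})\ge-\int_0^1\log\delta_i'(q)\,dq>0.$$

With two agents the dynamics are explicit. For $r>0$, let $q(r)$ maximize $T_1(q)+rT_2(1-q)$ over $[0,1]$. Every selection of maximizers is nonincreasing, so the maximizer is unique for all but countably many $r$. Moreover, $q(0+)=1$ and $q(\infty)=0$. We take the right-continuous selection.

**Theorem 3.2.** *Let $n=2$. At every interior PO allocation, the ratio $\mu_t=u_2'(c_{2,t})/u_1'(c_{1,t})$ satisfies $\mu_{t+1}=\mu_tR_{t+1}$, where the $R_t$ are i.i.d. with $\mathbb P(R_t>r)=q(r)$.*

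*Suppose also that both $T_i$ have positive derivatives on $(0,1)$, with elasticities $\mathcal E_i$, and that $\log R_t$ is integrable. Then, with $q=q(r)$,*
$$\mathbb E\log R_t=\int_{\{r:\,0<q(r)<1\}}q(1-q)\,\frac{\mathcal E_1(q)-\mathcal E_2(1-q)}{(1-q)\mathcal E_1(q)+q\,\mathcal E_2(1-q)}\,\frac{dr}r.\tag{3.1}$$

Two agents therefore never bet, or else $\min_i c_{i,t}\to0$ in probability. If agent 2 is an EU agent, $R_t$ has the law of $\delta_1'(\mathtt U)$ with $\mathtt U$ uniform. This is the variable that drives the static solution of Beißner, Boonen and Ghossoub (2026), and the rate in Theorem 3.1 is then exact. Formula (3.1) shows that selection favors the more elastic weighting function.

## 4. Endogenous Uncertainty in the Long Run

Throughout this section, $n\ge3$, $p=1/n$, and $u_i=\log$ for all $i$.

### 4.1. The No-Betting Threshold

**Definition 4.1.** A weighting function $T\in C^3[0,1]$ with $T'>0$ is *$n$-critical* if:

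- (a) $T(p)=p$, $T$ is concave on $[0,p]$, and $T''(p)<0$;
- (b) $T(q)+(n-1)T\big(\frac{1-q}{n-1}\big)<1$ for $p<q<1$, and $T'(1)>T'(0)$.

Under (a), the $n$ tickets of a fair raffle are together worth exactly the prize. Under (b), they are worth less if one ticket has a higher chance of winning. Lemma C.1 shows that no bounded zero-sum bet then has positive total Choquet value. Any increase in $T(p)$ makes a small fair raffle profitable.

Fix an $n$-critical $T$, and fix $h\in C^2[0,1]$ with $h(0)=h(1)=0$ and $h(p)=1$. An *$(\varepsilon,\eta)$-economy* has weighting functions
$$T_i=T+\varepsilon h_i,\qquad \varepsilon>0,\qquad\|h_i-h\|_{C^2}\le\eta.$$
For $\eta>0$, these economies include a $C^2$-open set of profiles. Put $\tau=T'(p)$, which lies in $(0,1)$ by (a), and define
$$\chi=\frac{\tau(1-\tau)}{-pT''(p)},\qquad \alpha=\Big(1-\frac2n\Big)(1-\chi).$$
Differentiation gives $\mathcal E'(p)=T''(p)(1-\chi)$. Hence $\alpha$ and $\mathcal E'(p)$ have opposite signs.

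### 4.2. Characterization of Long-Run Betting

**Theorem 4.2.** *Suppose that $\mathcal E'(p)\ne0$. There is $\varepsilon_0>0$, depending only on $n,\beta,T,h$, such that the following holds for every interior PO allocation of every $(\varepsilon,\eta)$-economy with $\varepsilon,\eta\le\varepsilon_0$.*

1. *Let $\mathcal E'(p)<0$. There are constants $a,\theta>0$, depending only on $n,\beta,T,h$, such that for every $i$,*
$$\sup_t\mathbb E\big[c_{i,t}^{-\theta}\big]<\infty\quad\text{and}\quad\liminf_{N\to\infty}\frac1N\sum_{t<N}|c_{i,t+1}-c_{i,t}|\ge a\varepsilon\quad\text{a.s.}$$
*In particular, all agents survive a.s. Let $\pi$ be the probability on $\Delta$ with density proportional to*
$$\Big(\sum_i\frac1{c_i}\Big)^2\prod_i c_i^{1+\alpha}.\tag{4.1}$$
*For each continuous $f:\Delta\to\mathbb R$ and each $\gamma>0$, one can decrease $\varepsilon_0$ so that*
$$\limsup_{N\to\infty}\Big|\frac1N\sum_{t<N}f(c_t)-\int f\,d\pi\Big|\le\gamma\quad\text{a.s.}$$

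2. *Let $\mathcal E'(p)>0$. Almost surely, exactly one agent is ruined, and her consumption decays exponentially. The consumption of each other agent has a positive limit, and $\sum_t\sum_i|c_{i,t+1}-c_{i,t}|<\infty$.*

The law $\pi$ depends on preferences only through $\alpha$. It does not depend on the discount factor or on initial consumption. Its lower tail is a power law: $\pi(c_i<s)$ has order $s^\alpha$ as $s\downarrow0$.

### 4.3. The Efficient Bet

The theorem rests on a description of each period's bet that remains accurate when some agents are arbitrarily poor. Let $x_i=e^{V_i}$ be the constant consumption equivalent to agent $i$'s continuation plan. Put
$$H(x)=\Big(\sum_i\frac1{x_i}\Big)^{-1},\qquad J(x)=\frac{n\varepsilon H(x)}{p(1-p)}.$$
Note that $H(x)\le\min_i x_i\le nH(x)$.

From now on, $a$ and $C$ denote small and large positive constants depending only on $n,\beta,T,h$. The notation $o(\cdot)$ refers to $(\varepsilon,\eta)\to0$. It is uniform over economies, interior PO allocations, and almost all nodes.

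**Proposition 4.3.** *At almost every node, with $H=H(x)$ and $J=J(x)$, the following holds for small $\varepsilon,\eta$.*

1. *$|c_i-x_i|\le C\varepsilon^2H$ and $C^{-1}\le x_i'/x_i\le C$.*
2. *There are events $\Omega_i$ of probability $p$, with $\mathbb E|\sum_i\mathbf 1_{\Omega_i}-1|=o(\sqrt\varepsilon)$, such that $x_i'-x_i=Jb_i+r_i$, where*
$$|b_i|\le2,\qquad\mathbb E|b_i-(\mathbf 1_{\Omega_i}-p)|=o(1),\qquad\mathbb E|r_i|=o(\varepsilon^2H).$$
3. *The expected change is*
$$\mathbb E[x_i'-x_i]=\frac{1+\alpha}2\,pJ^2\Big(\frac1{x_i}-\frac1n\sum_j\frac1{x_j}\Big)+o(\varepsilon^2H).$$

Each period's bet is thus nearly a raffle, with a prize limited by the poorest agent. Two forces act on her. She is the most reluctant to bear risk, so she receives the best terms. But she also takes a slightly longer shot, which she overweights more. The index $\alpha$ measures whether the net effect offsets the loss of logarithmic growth caused by volatility.

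### 4.4. Examples

**Example 4.4.** Let $\psi$ be smooth and concave on $[0,1/4]$, with $\psi(0)=0$ and $\psi'>0$. Set
$$T(q)=q+(p-q)\,\psi\big(q(1-q)\big).$$
If $T'>0$, then $T$ is $n$-critical, and
$$\chi=\frac{\psi(1-\psi)}{2p(1-2p)\psi'},\qquad\text{evaluated at }p(1-p).\tag{4.2}$$
Replacing the fixed point $p$ by a slightly larger number gives an $(\varepsilon,0)$-economy.

*(i) The cubic function of Rieger and Wang (2006).* Here $\psi(y)=ky$, and we take $0<k\le3$. Then
$$\chi=\frac{n-1}{2(n-2)}\big(1-kp(1-p)\big)<1$$
for every $n\ge3$. For instance, three identical agents with this inverse S-shaped function bet forever if its fixed point is slightly above $1/3$.

*(ii) The Hurwicz function of Bleichrodt, Grant and Yang (2023).* With ambiguity index $\gamma$ and perceived ambiguity $k$, it has $\psi(y)=y/(y+d)$, where $d=(1-k^2)/(4k^2)$. Its fixed point is $\frac12+\frac{1-2\gamma}{2k}$. For $n=4$ and $d=3/16$, we get $\chi=3/4$, so betting persists just past the threshold. Section 5 gives a variant with $\chi>1$.

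## 5. Nudging the RDU Agents

Following Beißner, Boonen and Ghossoub (2026), a nudge of strength $\lambda\in[0,1]$ replaces a weighting function $T$ by $(1-\lambda)T+\lambda\,\mathrm{id}$. We leave aside its cost.

**Corollary 5.1.** *The following statements hold at every interior PO allocation of the nudged economy.*

1. *If an EU agent is present, no nudge of strength $\lambda<1$ saves an agent who overweights some probability.*
2. *In an economy of Theorem 4.2(1), turning just one agent into an EU agent ruins all the others.*
3. *Let $T$ be $n$-critical with $\chi<1$, and let $\lambda<1$ satisfy*
$$\chi\,\frac{\tau+\lambda(1-\tau)}\tau>1.\tag{5.1}$$
*For small $\varepsilon,\eta$, nudging everyone in an $(\varepsilon,\eta)$-economy with strength $\lambda$ ruins exactly one agent, although all would have survived without the nudge.*

In Example 4.4(ii), the left side of (5.1) is $\frac34(1+\lambda)$. Part 3 therefore applies to every $\lambda\in(1/3,1)$.

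## 6. Conclusion

With two agents, or with an EU agent present, probability weighting has the same long-run effects as disagreement. With three or more logarithmic agents near the no-betting threshold, it can sustain betting and coexistence forever. Whether it does is decided by the local direction of the common-ratio effect.

Theorem 4.2 does not cover the borderline case $\mathcal E'(1/n)=0$, other utilities, or economies far from the threshold. It also excludes weighting functions with unbounded slope, such as Prelec's. Our results concern Pareto optima, and we make no claim that these can be decentralized by linear prices.

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.2.** (1) Let $\mathcal K=[-\infty,0]^n$. Laws on $\mathcal K$ form a weakly compact set, and each $I_i$ is upper semicontinuous in the law by Fatou's lemma. Thus $B$ is monotone and preserves compactness. The set $\mathcal V^*=\bigcap_NB^N\mathcal K$ is compact, and taking limits of generating pairs gives $B\mathcal V^*=\mathcal V^*$. It contains every $\mathcal W$ with $\mathcal W\subset B\mathcal W$. By truncation of (2.1), it also contains the continuation utilities of every allocation.

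Conversely, the correspondence from $v\in\mathcal V^*$ to generating pairs $(c,\text{law of }W)$ has compact graph, so it has a Borel selection. Realize $W$ as a Borel function of $v$ and the next sunspot, and iterate. This gives an allocation and promised utilities $v_t\le0$, with $v_0=v$. By backward induction, every truncated utility is at least $v_t$. Hence $V_t\ge v_t$, and $\mathcal V^*=\mathcal V$.

(2) If $V_t$ were dominated with positive probability, select a dominating point measurably and continue with the allocation just constructed. Strict monotonicity would give a Pareto improvement at date zero.

(3) Suppose that $S=\sum_i d_i/u_i'(c_i)>0$. Use the continuation $W^\theta$ and add $\frac{\theta\beta}{1-\beta}\big(S/n-d_i/u_i'(c_i)\big)$ to $c_i$. These additions sum to zero. Agent $i$ gains at least $\theta\beta u_i'(c_i)S/n+o(\theta)$, contradicting (2). ∎

## Appendix B. Proofs for Section 3

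**Proof of Theorem 3.1.** Let agent $n$ be an EU agent, and put $M_{i,t}=u_n'(c_{n,t})/u_i'(c_{i,t})$. Fix a node and $i\ne n$, and let $R=M_i'/M_i$. Let $F$ be an event of probability $q$ on which $V_i'$ takes its lowest values.

On $F_s=F\cap\{c_i',c_n'\ge s\}$, transfer from $i$ to $n$ the amount that lowers $V_i'$ by $\theta$. Since $-\mathbf 1_F$ is comonotonic with $V_i'$, the integral $I_i(V_i')$ falls by at most $\theta\widetilde T_i(q)$. The expectation of $V_n'$ rises by $\theta\,\mathbb E[\mathbf 1_{F_s}u_n'(c_n')/u_i'(c_i')]+o(\theta)$. Apply Lemma 2.2(3) and let $s\downarrow0$ to get $\mathbb E[R\mathbf 1_F]\le\widetilde T_i(q)$.

The integral of the quantile function of $R$ over $(0,q)$ is convex in $q$ and at most $\widetilde T_i(q)$. It is therefore at most $\delta_i(q)$. So $R$ is below $\delta_i'(\mathtt U)$ in the increasing concave order, and
$$\mathbb E R^s\le m_s:=\int_0^1\delta_i'(q)^s\,dq,\qquad0<s\le1.$$
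Thus $M_{i,t}^s/m_s^t$ is a nonnegative supermartingale. Since $m_1=1$, $M_{i,t}$ has a finite limit $M_{i,\infty}$. Letting $s\downarrow0$ along a sequence gives $\limsup t^{-1}\log M_{i,t}\le\int\log\delta_i'$. If $T_i(q)>q$ somewhere, $\delta_i$ is not the identity, and this integral is negative by Jensen's inequality.

Some agent always consumes at least $1/n$, so $u_n'(c_{n,t})$ is bounded on almost every path. Any limit point of $c_t$ has $c_i=0$ when $M_{i,\infty}=0$, and $M_{i,\infty}u_i'(c_i)=u_n'(c_n)$ otherwise. These conditions have at most one solution in $\Delta$. Any EU agent can play the role of $n$, so all claims follow. ∎

**Proof of Theorem 3.2.** The maximal points of $\mathcal V$ lie on a decreasing curve. A finite maximal point is generated only by a.s. maximal continuations. In the construction of Appendix A, we can therefore make agent 1's promised utility nondecreasing, and agent 2's nonincreasing, in each new sunspot.

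Take a convex combination of two such allocations. By comonotonic additivity and concavity of $u_i$, it delivers at least the same combination of promised utilities. It delivers strictly more if the allocations differ. Hence $\mathcal V\cap\mathbb R^2$ is convex, and $\mu v_1+v_2$ has a unique maximizer $v(\mu)$ for each $\mu>0$. This maximizer is continuous in $\mu$.

Any current consumption generating $v(\mu)$ maximizes $\mu u_1+u_2$, so it is interior and satisfies $u_2'/u_1'=\mu$. Thus $v$ is injective, $v_1$ is strictly increasing, and $dv_2=-\mu\,dv_1$. At a node of an interior PO allocation, current consumption can be shifted in both directions. The supporting line at $V_t$ therefore has normal $(\mu_t,1)$, and $V_t=v(\mu_t)$.

It follows that, given $\mu_t=\mu$, the law of $\mu_{t+1}$ maximizes $\mu I_1(v_1(M))+I_2(v_2(M))$ over positive random variables $M$. With $G(m)=\mathbb P(M>m)$, this objective equals a constant plus
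$$\int_0^\infty\big[\mu T_1(G(m))+mT_2(1-G(m))-\max(\mu,m)\big]\,dv_1(m).$$
The positive part is integrable because $v_1,v_2\le0$. The pointwise maximizer $G(m)=q(m/\mu)$ is a survival function. Since $dv_1$ is atomless with full support, it is the only optimal one. This proves the first claim.

Now let $W(r)=\max_q[T_1(q)+rT_2(1-q)]$ and $s(r)=T_1(q(r))/W(r)$. The envelope theorem gives $rW'/W=1-s$ a.e. Also $W(0+)=1$ and $W(r)/r\to1$. Hence
$$\int_1^\infty s\,\frac{dr}r=\log W(1)=\int_0^1(1-s)\,\frac{dr}r .$$
Since $\mathbb E\log R_t=\int_1^\infty q\,dr/r-\int_0^1(1-q)\,dr/r$, we obtain $\mathbb E\log R_t=\int_0^\infty(q-s)\,dr/r$. If $q\in\{0,1\}$, then $s=q$. Otherwise the condition $T_1'(q)=rT_2'(1-q)$ gives
$$s=\frac{q\,\mathcal E_2(1-q)}{(1-q)\mathcal E_1(q)+q\,\mathcal E_2(1-q)},$$
and (3.1) follows. ∎

## Appendix C. Proofs for Section 4

We take $\varepsilon,\eta$ small throughout, so that every $T_i'$ takes values in a fixed interval $[z_-,z_+]\subset(0,\infty)$. Write
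$$\rho(q)=q(1-q)(q-p)^2,\qquad\varphi(s)=s-1-\log s,\qquad K=\frac{n^2}{2p(1-p)}.$$
For a random variable $Y$, let $\langle f(Y)\rangle_i=\int_0^1f(F_Y^{-1}(s))\,T_i'(1-s)\,ds$. This is linear in $f$, and equals $I_i(f(Y))$ when $f$ is increasing.

### C.1. One-Period Estimates

Let $Y_i\ge0$ satisfy $\sum_iY_i\le1$. Put $G_i(z)=\mathbb P(Y_i>z)$ and
$$D=\mathbb E\Big[1-\sum_iY_i\Big]+\sum_i\int_0^\infty\rho(G_i(z))\,dz.$$

**Lemma C.1.** *$\sum_i\int_0^\infty T(G_i)\,dz\le1-aD$.*

*Proof.* Let $\ell$ be the tangent to $T$ at $p$. For small $\theta>0$, set
$$g=(1-\theta)T+\theta\min(\ell,2T)\ \text{ on }[0,p],\qquad g(q)=1-(n-1)\,g\Big(\frac{1-q}{n-1}\Big)\ \text{ on }[p,1].$$
On $[0,p]$, $g$ is increasing and concave, and $a\theta\rho\le g-T\le C\theta\rho$.

By Definition 4.1, the function $1-T(q)-(n-1)T(\frac{1-q}{n-1})$ is positive on $(p,1)$. It has a zero of order exactly two at $p$ and a simple zero at $1$, so it is at least $a\rho(q)$ on $[p,1]$. Also $\rho(\frac{1-q}{n-1})\le C\rho(q)$ there. Fixing $\theta$ small thus gives $g-T\ge a\rho$ on $[0,1]$.

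By concavity, $g(q)=\int\min(q,s)\,\nu(ds)$ on $[0,p]$, for a positive measure $\nu$ on $(0,p]$ with $\nu\{p\}=\tau$ and $\int ns\,d\nu=1$. The definition of $g$ on $[p,1]$ then gives, on all of $[0,1]$,
$$g=\int g_s\,\nu(ds),\qquad g_s(q)=\min(q,s)+\big(q-1+(n-1)s\big)^+.$$
Now $\int g_s(G_i)\,dz$ is the integral of the quantile function of $Y_i$ over $(0,(n-1)s)\cup(1-s,1)$. Choose an event $F$ of probability $ns$ that contains, for each $i$, an event of probability $s$ on which $Y_i$ is highest. Then $\int g_s(G_i)\,dz\le\mathbb E[Y_i\mathbf 1_F]$.

The sum over $i$ is therefore at most $ns$. For $s=p$ it equals $\mathbb E\sum_iY_i$. Integrating against $\nu$ and using $g-T\ge a\rho$ proves the lemma. ∎

Let $l_i$ and $l_i+J_i$ be the quantiles of $Y_i$ of orders $1-3p/2$ and $1-p/2$. We call $(l_i,l_i+J_i)$ the *middle range*. Let $\widehat Y_i$ be $Y_i$ truncated to this range, and let $\bar J=\max_iJ_i$. Let $\Omega_i$ be an event of probability $p$ on which $Y_i$ is highest.

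In the middle range, $\rho(G_i)\ge a(G_i-p)^2$. Outside it, $\rho(G_i)\ge aG_i(1-G_i)$. With Cauchy–Schwarz, this gives
$$\mathbb E|Y_i-\widehat Y_i|\le CD,\qquad\mathbb E|\widehat Y_i-l_i-J_i\mathbf 1_{\Omega_i}|=\int_{l_i}^{l_i+J_i}|G_i-p|\,dz\le C\sqrt{\bar JD}.\tag{C.1}$$

**Lemma C.2.** *Suppose also that $Y_i>0$ and $\operatorname{ess\,sup}Y_i\le C\operatorname{ess\,inf}Y_i$. Put $y_i=\exp I_i(\log Y_i)$, $H=H(y)$ and $J=J(y)$. If $\sum_iy_i\ge1$, then $\bar J\le C\varepsilon H$, $D\le C\varepsilon\bar J$, and*
$$\bar J-J_i+\bar J\,\mathbb E\Big|\sum_j\mathbf 1_{\Omega_j}-1\Big|\le C\sqrt{\bar JD},\qquad y_i=l_i+(p+o(1))\bar J,\tag{C.2}$$
$$\sum_iy_i-1\le(K+o(1))\varepsilon^2H-aD-\frac{p(1-p)}{2H}(\bar J-J)^2.\tag{C.3}$$
*Moreover, both $\langle\varphi(Y_i/y_i)\rangle_i$ and $\langle\varphi(y_i/Y_i)\rangle_i$ are of the form*
$$(1+o(1))\frac{p(1-p)\bar J^2}{2y_i^2}+O(D/y_i),\tag{C.4}$$
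*where the last term is nonnegative.*

*Proof.* Put $\Pi_i=I_i(Y_i)-y_i=y_i\langle\varphi(Y_i/y_i)\rangle_i\ge0$. By (C.1),
$$\int h_i(G_i)\,dz\le(1+\eta)\bar J+C\big(\sqrt{\bar JD}+D\big).$$
Lemma C.1 and Young's inequality now yield
$$0\le\sum_iy_i-1\le(1+o(1))n\varepsilon\bar J-aD-\sum_i\Pi_i.\tag{C.5}$$
Hence $D+\sum_i\Pi_i\le C\varepsilon\bar J$.

By (C.1) and $\mathbb E|1-\sum_iY_i|\le D$, the variable $S=\sum_iJ_i\mathbf 1_{\Omega_i}$ satisfies $\mathbb E|S-\mathbb ES|\le C\sqrt{\bar JD}$. On an event $\Omega_i$ with $J_i=\bar J$, we have $S-\mathbb ES\ge p\sum_j(\bar J-J_j)$. This bounds every $\bar J-J_j$. Replacing each $J_j$ by $\bar J$ in $S$ gives the first part of (C.2). The second part follows from $y_i=I_i(Y_i)-\Pi_i$ and (C.1).

On the range of $Y_i/y_i$ we have $\varphi(s)\ge a(s-1)^2$. So $\Pi_i\ge aJ_i^2/y_i$. Since $J_i=(1+o(1))\bar J$, summing over $i$ gives $\bar J\le C\varepsilon H$.

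It follows that $\widehat Y_i/y_i=1+O(\varepsilon)$. Taylor expansion and (C.1)–(C.2) give the first term of (C.4) for $\widehat Y_i$. Since $y_i$ lies in the middle range, undoing the truncation adds an amount between zero and $CD/y_i$.

Finally, insert (C.4) into (C.5) and use
$$n\varepsilon\bar J-\frac{p(1-p)}{2H}\bar J^2=K\varepsilon^2H-\frac{p(1-p)}{2H}(\bar J-J)^2.\qquad∎$$

### C.2. Proof of Proposition 4.3

At each node, put
$$y_i=\exp I_i(V_i'),\qquad e_i=\log(x_i/c_i),\qquad\Gamma=\sum_ix_i-1.$$
The recursion (2.1) reads $x_i=c_i^{1-\beta}y_i^\beta$, so $y_i=c_ie^{e_i/\beta}$.

**Step 1: Supporting beliefs.** We show that there are random variables $Z_i\in[z_-,z_+]$ with
$$\mathbb E[Z_if(V_i')]=\langle f(V_i')\rangle_i\ \text{ for bounded Borel }f,\qquad\frac{c_iZ_i}{c_i'}=\sum_jc_jZ_j.\tag{C.6}$$

Let the $X_i$ be bounded with $\sum_ic_i'X_i=0$, and let the $f_i$ be bounded and Lipschitz. Multiplying $c_i'$ by $1+\theta X_i/(1-\beta)$ adds $\theta X_i+O(\theta^2)$ to $V_i'$. For small $\theta$, the map $v\mapsto v+\theta f_i(v)$ is increasing. Hence
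$$I_i(V_i'+\theta f_i(V_i'))=I_i(V_i')+\theta\langle f_i(V_i')\rangle_i.$$
The bounds on $T_i'$ also give $I_i(Y+X)-I_i(Y)\ge\mathbb E[z_-X^+-z_+X^-]$ for bounded $X$. Lemma 2.2(3) therefore implies
$$\min_{z_-\le Z_i\le z_+}\ \sum_ic_i\Big(\langle f_i(V_i')\rangle_i+\mathbb E\big[Z_i(X_i-f_i(V_i'))\big]\Big)\le0.$$

The set of admissible $Z$ is convex and weak-* compact. By the minimax theorem, one $Z$ makes the sum nonpositive for all $(X,f)$. These pairs form a vector space, so the sum vanishes identically. Taking $X=0$ gives the first part of (C.6). Taking $f=0$ shows that $c_iZ_i/c_i'$ does not depend on $i$, which gives the second.

In particular, $|\log(c_i'/c_i)|\le C$. Solve (2.1) with terminal value $\log c_{i,N}$ at date $N$. Backward induction gives
$$|e_i|\le C,\qquad C^{-1}\le x_i'/x_i\le C\tag{C.7}$$
for these truncated utilities. They converge to the true utilities, because $|\log c_{i,N}|\le|\log c_{i,0}|+CN$. So (C.7) holds for the true utilities as well.

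**Step 2: The frontier.** Let $\bar A=\beta K/(1-\beta)$. We claim that
$$\Gamma=(\bar A+o(1))\,\varepsilon^2H.\tag{C.8}$$
Fix $\gamma\in(0,\bar A)$.

*Upper bound.* Put $A=(\bar A+\gamma)\varepsilon^2$. We prove $\Gamma\le AH$ for the truncated utilities of Step 1 by backward induction. It holds at date $N$, where $\Gamma=0$.

Suppose it holds at the next date, and put $\omega_i=1-A\,\partial_iH(x)=1-AH^2/x_i^2$. Since $H$ is concave and homogeneous of degree one, $H(x')\le\nabla H(x)\cdot x'$. Thus the variables $Y_i=\omega_ix_i'$ have sum at most one. Their certainty equivalents are $\omega_iy_i$.

The arithmetic–geometric mean inequality and (C.7) give
$$x_i+ax_ie_i^2\le(1-\beta)c_i+\beta y_i.$$
Multiply by $\omega_i$ and sum. Use $\sum_i\omega_ix_i=1+\Gamma-AH$ and $\sum_i\omega_ic_i=1-AH+O(\varepsilon^2H\sum_i|e_i|)$ to get
$$\Gamma+a\sum_ix_ie_i^2\le\beta AH+\beta\Big(\sum_i\omega_iy_i-1\Big)+C\varepsilon^2H\sum_i|e_i|.\tag{C.9}$$
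By Lemma C.2, the term in parentheses is at most $(K+o(1))\varepsilon^2H(1+C\sum_i|e_i|)$. Young's inequality absorbs the terms linear in $|e_i|$ at a cost $O(\varepsilon^4H)$. Hence
$$\Gamma+a\sum_ix_ie_i^2\le\beta(A+K\varepsilon^2)H+o(\varepsilon^2H).\tag{C.10}$$
Since $\beta(A+K\varepsilon^2)=A-(1-\beta)\gamma\varepsilon^2$, the induction closes for small $\varepsilon,\eta$. Now let $N\to\infty$.

*Lower bound.* Put $A=(\bar A-\gamma)\varepsilon^2$ and
$$\mathcal X=\Big\{x\in(0,\infty)^n:\ \sum_ix_i-AH(x)\le1\Big\}\subset(0,1]^n.$$
We show that $\log\mathcal X\subset B(\log\mathcal X)$. By homogeneity, it suffices to generate points with $\sum_ix_i=1+AH$.

Take $c=x/(1+AH)$ and $y=(1+AH)^{(1-\beta)/\beta}x$, so that $x_i=c_i^{1-\beta}y_i^\beta$. Let the $\Omega_i$ form a partition into events of probability $p$. Choose $l_i$ so that $Y_i=l_i+J\mathbf 1_{\Omega_i}$ has certainty equivalent $y_i$. Taylor expansion gives
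$$l_i=y_i-T_i(p)J+(1+o(1))\frac{p(1-p)J^2}{2x_i}.$$
Therefore $\sum_iY_i=1+AH/\beta-(K+o(1))\varepsilon^2H$. Since $H(Y)=(1+O(\varepsilon))H$,
$$\sum_iY_i-AH(Y)=1-\Big(\gamma\frac{1-\beta}\beta+o(1)\Big)\varepsilon^2H\le1.$$
By Lemma 2.2, $\log\mathcal X\subset\mathcal V$. A maximal point must then have $\Gamma\ge AH$, since otherwise a larger multiple of $x$ would lie in $\mathcal X$. As $\gamma$ was arbitrary, (C.8) follows.

**Step 3: The bet is nearly a raffle.** By (C.8), inequalities (C.9) and (C.10) apply to the true utilities, with $A=(\bar A+o(1))\varepsilon^2$. Both are then tight up to $o(\varepsilon^2H)$. Thus $\sum_ix_ie_i^2=o(\varepsilon^2H)$, so $e_i=o(\varepsilon)$, and
$$\sum_i\omega_iy_i-1\ge(K-o(1))\varepsilon^2H.$$
By (C.3), the variables $\omega_ix_i'$ have $D=o(\varepsilon^2H)$ and $\bar J=(1+o(1))J$.

Divide by $\omega_i=1+O(\varepsilon^2)$. From now on, $G_i,l_i,J_i,\Omega_i$ refer to $x_i'$. Lemma C.2 gives
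$$\begin{gathered}\int\rho(G_i)\,dz=o(\varepsilon^2H),\qquad J_i=(1+o(1))J,\\ y_i=l_i+(p+o(1))J,\qquad\mathbb E\Big|\sum_i\mathbf 1_{\Omega_i}-1\Big|=o(\sqrt\varepsilon).\end{gathered}\tag{C.11}$$
Put $\sigma_i=p(1-p)J^2/(2x_i^2)$ and $w_i=\varepsilon^2H/x_i$, so that $\sigma_i\le Cw_i$. By (C.4),
$$\langle\varphi(x_i'/y_i)\rangle_i=\sigma_i+o(w_i),\qquad\langle\varphi(y_i/x_i')\rangle_i=\sigma_i+o(w_i).\tag{C.12}$$
Also $\mathbb E|x_j'/x_j-1|=o(1)$ for every $j$.

**Step 4: Current consumption.** By (C.6), $\mathbb E[Z_ic_i/c_i']=1$. Equivalently,
$$e^{e_i/\beta}=\mathbb E\big[Z_i(y_i/x_i')\,e^{e_i'}\big].$$
Let $\widehat{\mathbb E}$ denote expectation under the density proportional to $Z_iy_i/x_i'$, which is bounded by $C$. Since $\langle\log(y_i/x_i')\rangle_i=0$, (C.12) gives $\mathbb E[Z_iy_i/x_i']=1+\sigma_i+o(w_i)$. Since $e_i'=o(1)$ uniformly,
$$e_i/\beta=\sigma_i+o(w_i)+\widehat{\mathbb E}e_i'+o(1)\,\widehat{\mathbb E}|e_i'|.$$

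By Step 3 and (C.7), $\widehat{\mathbb E}\sigma_i'=(1+o(1))\sigma_i$ and $\widehat{\mathbb E}w_i'=(1+o(1))w_i$. Hence $d_i=e_i-\beta\sigma_i/(1-\beta)$ satisfies
$$|d_i|\le(\beta+o(1))\,\widehat{\mathbb E}|d_i'|+o(w_i).$$
Fix $\bar\beta\in(\beta,1)$. If $|d_i|\le sw_i+s_0$ at almost every node, the same bound holds with $(s,s_0)$ replaced by $(\bar\beta s+o(1),\bar\beta s_0)$. Starting from $(0,1)$ and iterating gives $d_i=o(w_i)$.

Consequently $|c_i-x_i|\le C\varepsilon^2H$ and $y_i-x_i=x_i\sigma_i+o(\varepsilon^2H)$. In particular,
$$l_i=x_i-(p+o(1))J.\tag{C.13}$$
Let $r_i$ be $x_i'$ minus its truncation to the middle range. Parts 1 and 2 of the proposition now follow from (C.1), (C.7), (C.11) and (C.13). By (C.12), we also have
$$I_i(x_i')-x_i=\frac{p(1-p)J^2}{x_i}+o(\varepsilon^2H).$$

**Step 5: The expected change.** Put $m_i=\int_{l_i}^{l_i+J_i}(G_i-p)\,dz$. We have
$$T_i(q)-q=\varepsilon-(1-\tau)(q-p)+O((q-p)^2)+o(\varepsilon).$$
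Use this in the middle range, and $|T_i(q)-q|\le Cq(1-q)$ outside it. By (C.11),
$$I_i(x_i')-\mathbb Ex_i'=\varepsilon J-(1-\tau)m_i+o(\varepsilon^2H).$$
Since $\varepsilon J=p(1-p)J^2/(nH)$, it follows that
$$\mathbb E[x_i'-x_i]=p(1-p)J^2\Big(\frac1{x_i}-\frac1{nH}\Big)+(1-\tau)m_i+o(\varepsilon^2H).\tag{C.14}$$
By (C.8) and $\mathbb E|H'-H|=o(H)$, we have $\mathbb E|\Gamma'-\Gamma|=o(\varepsilon^2H)$. Summing (C.14) therefore gives $\sum_im_i=o(\varepsilon^2H)$.

To find the individual $m_i$, fix $j$ and put $\zeta=\mathbf 1_{\Omega_j}-p$. The law of $V'$ under $(1+\theta\zeta)\mathbb P$ is a feasible continuation for small $\theta$ of either sign. With $\zeta_i(z)=\mathbb E[\zeta\mathbf 1_{\{x_i'>z\}}]$, Lemma 2.2(3) gives
$$\sum_i\int\frac{c_i}z\,T_i'(G_i(z))\,\zeta_i(z)\,dz=0.$$
Also $\sum_i\int\zeta_i\,dz=\mathbb E[\zeta\Gamma']=o(\varepsilon^2H)$. Hence
$$\sum_i\int\Big[\frac{c_i}zT_i'(G_i)-\tau\Big]\zeta_i\,dz=o(\varepsilon^2H).\tag{C.15}$$

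We have $|\zeta_i|\le CG_i(1-G_i)$, and the bracket is bounded wherever $\zeta_i\ne0$. So the part of (C.15) outside the middle ranges is $o(\varepsilon^2H)$. In the middle range, the bracket equals
$$T''(p)(G_i-p)+\varepsilon h'(p)-\tau\frac{z-x_i}{x_i}+O((G_i-p)^2)+o(\varepsilon).$$
This is $O(|G_i-p|+\varepsilon)$. The events $\{x_i'>z\}$ and $\Omega_i$ are nested, so (C.11) gives
$$\zeta_i=p(\mathbf 1_{\{i=j\}}-p)+O(|G_i-p|)+o(\sqrt\varepsilon).$$
The error in the product is thus $O((G_i-p)^2)+o(\varepsilon)$, which integrates to $o(\varepsilon^2H)$.

The terms in $h'(p)$ cancel to the same order when summed over $i$. By (C.13), the integral of $z-x_i$ over the middle range is $(\frac12-p+o(1))J^2$. So (C.15) says that
$$T''(p)\,m_j-\tau\big(\tfrac12-p\big)J^2/x_j$$
is independent of $j$ up to $o(\varepsilon^2H)$. Together with $\sum_im_i=o(\varepsilon^2H)$, this yields
$$(1-\tau)m_i=-p\chi\big(\tfrac12-p\big)J^2\Big(\frac1{x_i}-\frac1{nH}\Big)+o(\varepsilon^2H).$$
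Insert this into (C.14). Since $1-p-\chi(\frac12-p)=(1+\alpha)/2$, part 3 follows. ∎

### C.3. Proof of Theorem 4.2

Put $\nabla_{ij}=\partial_i-\partial_j$ and
$$\mathcal L=\frac12\sum_{i<j}\Big[(1+\alpha)\Big(\frac1{x_i}-\frac1{x_j}\Big)\nabla_{ij}+\nabla_{ij}^2\Big].$$
Let $m\ge\min_ix_i$. Suppose that the derivatives of a function $F$ of orders $k=1,2,3$ are $O(m^{-k})$ on the box $\prod_i[x_i/C,Cx_i]$. Expand $F(x+Jb)$ to second order, and bound the effect of $r$ by the gradient. Since $\mathbb E[b_ib_j]=p\mathbf 1_{\{i=j\}}-p^2+o(1)$, Proposition 4.3 gives
$$\mathbb EF(x')-F(x)=p^2J^2\,\mathcal LF(x)+o(\varepsilon^2H/m).\tag{C.16}$$
It also gives
$$\mathbb E\Big|\log\frac{x_i'}{x_i}\Big|\le\frac{C\varepsilon H}{x_i},\qquad\mathbb E\Big(\log\frac{x_i'}{x_i}\Big)^2\le C\varepsilon^2,\qquad a\varepsilon H\le\mathbb E|c_i'-c_i|\le C\varepsilon H.\tag{C.17}$$

**Part 1: Survival and volume.** Here $\alpha>0$. Let $s_k$ be the $k$-th elementary symmetric polynomial, and let $2\le k\le n$. Put $P_{ij}=x_ix_js_{k-2}(x_{-ij})/s_k(x)\in(0,1]$, where $x_{-ij}$ omits coordinates $i$ and $j$. Then
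$$\frac{\nabla_{ij}s_k}{s_k}=P_{ij}\Big(\frac1{x_i}-\frac1{x_j}\Big),\qquad\frac{\nabla_{ij}^2s_k}{s_k}=-\frac{2P_{ij}}{x_ix_j}.$$
Therefore
$$\mathcal L\log s_k=\sum_{i<j}P_{ij}\Big[\frac{1+\alpha-P_{ij}}2\Big(\frac1{x_i}-\frac1{x_j}\Big)^2-\frac1{x_ix_j}\Big].\tag{C.18}$$

Relabel so that $x_1\ge\dots\ge x_n$, and put $\xi_k=x_n/x_k$. Then $s_k$ is comparable to $x_1\cdots x_k$, so (C.16) applies to $\log s_k$ with $m=x_k$.

Every square in (C.18) has a positive coefficient, and $P_{1n}\ge a\xi_k$. If $x_n\le x_1/2$, the square for the pair $(1,n)$ contributes at least $a\xi_k/x_n^2$. The negative terms total at most $C/(x_{k-1}x_k)\le C\xi_{k-1}/x_n^2$. Hence there are constants $a_1,C_1>0$ such that
$$\min\Big\{x_n^2\,\mathcal L\log s_k,\ \ \varepsilon^{-2}\,\mathbb E\log\frac{s_k(x')}{s_k(x)}\Big\}\ge a_1\xi_k-C_1\xi_{k-1}.$$
If $x_n>x_1/2$, every $\xi_k$ exceeds $1/2$, and the same bound holds after enlarging $C_1$.

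Define
$$\Phi=-\sum_{k=2}^n(C_1/a_1)^{n-k}\log s_k.$$
The bounds telescope, and $\xi_n=1$. Thus
$$\mathbb E\Phi(x')-\Phi(x)\le-\varepsilon^2(a_1-C\xi_1),\qquad x_n^2\,\mathcal L\Phi\le-(a_1-C\xi_1).\tag{C.19}$$
The increments of $\Phi$ are bounded and have second moment at most $C\varepsilon^2$. Also $\Phi\ge-\log x_n-C$, and $\Phi$ is bounded on sets where $\xi_1$ is bounded away from zero. For each sufficiently small $\theta>0$, chosen independently of $\varepsilon$, the function $\Psi=e^{\theta\Phi}$ therefore satisfies
$$\mathbb E\Psi(x')\le(1-a\varepsilon^2)\Psi(x)+C\varepsilon^2.\tag{C.20}$$
This proves the moment bound.

Using (C.20) with $2\theta$ shows that $\Psi(x_t)$ is bounded in $L^2$. The strong law for martingale differences and (C.20) then give
$$\limsup_{N\to\infty}\frac1N\sum_{t<N}\big(\min_ic_{i,t}\big)^{-\theta}\le C\quad\text{a.s.}\tag{C.21}$$
By Jensen's inequality, the time average of $H(x_t)$ has lower limit at least $a$. The bound on volume follows from (C.17) and the same strong law.

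**Part 1: The limiting distribution.** Let $F$ be smooth, with compact support in the relative interior $\Delta^\circ$. Extend it to be homogeneous of degree zero. Apply (C.16) with $m=1$, sum over dates, and use the strong law. This gives
$$\limsup_{N\to\infty}\Big|\frac1N\sum_{t<N}(H^2\mathcal LF)(c_t)\Big|=o(1)\quad\text{a.s.}\tag{C.22}$$

Suppose that the last claim of part 1 fails along a sequence with $(\varepsilon,\eta)\to0$. For each term of the sequence, choose a violating path on which (C.21) holds, and on which (C.22) holds for a countable dense family of test functions. Take a violating weak limit point of its empirical distributions, and then a weak limit $\nu$ along the sequence. Then $\nu\ne\pi$. By (C.21), $\nu(\Delta^\circ)=1$. By (C.22), $\int H^2\mathcal LF\,d\nu=0$ for all test functions $F$.

Put $\varpi(c)=\prod_ic_i^{1+\alpha}$. Then
$$\mathcal LF=\frac1{2\varpi}\sum_{i<j}\nabla_{ij}(\varpi\nabla_{ij}F),$$
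so $\mathcal L$ is elliptic on $\Delta^\circ$ and symmetric with respect to $\varpi\,dc$. By elliptic regularity, $H^2\,d\nu=g\varpi\,dc$ for a smooth $g\ge0$ with $\mathcal Lg=0$.

By (C.19), $\mathcal L\Phi<0$ outside a compact set $\mathcal C\subset\Delta^\circ$. Also $\Phi\to\infty$ at the boundary. For every $s>0$, the function $g+s\Phi$ therefore attains its minimum in $\mathcal C$. Letting $s\downarrow0$ shows that $g$ attains its infimum in $\mathcal C$. By the strong maximum principle, $g$ is constant. Hence $\nu=\pi$, a contradiction.

**Part 2.** Here $\alpha<0$. Let $\mathcal R$ be the event described in the statement. We show that its conditional probability is bounded below, uniformly over nodes. Lévy's zero–one law then gives $\mathbb P(\mathcal R)=1$.

We have
$$\mathcal L\log x_i=\frac{(n-1)\alpha}{2x_i^2}-\frac{1+\alpha}{2x_i}\sum_{j\ne i}\frac1{x_j}.$$
Suppose that all ratios $x_i/x_j$, $j\ne i$, are below a small constant. By (C.16), each $\log(x_i/x_j)$ then has expected increment at most $-a\varepsilon^2$. By (C.17), there are $\theta,Q_0>0$ such that $Q=\sum_{j\ne i}(x_i/x_j)^\theta$ satisfies
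$$\mathbb EQ'\le(1-a\varepsilon^2)Q\qquad\text{whenever }Q\le Q_0.$$

Start from $Q\le Q_0/2$ and stop when $Q$ first exceeds $Q_0$. By the supermartingale inequality, with probability at least $1/2$ this never happens. On that event, $(1-a\varepsilon^2)^{-t}Q_t$ converges, so $x_{i,t}$ and all ratios $x_{i,t}/x_{j,t}$ decay exponentially.

By (C.17), the conditional expectations of the absolute increments of $c_t$, and of $\log x_{j,t}$ for $j\ne i$, are then summable. The absolute increments themselves are therefore summable a.s. on that event. So $\mathcal R$ occurs.

It remains to reach $\{Q\le Q_0/2\}$. At any node and for any $j$, Proposition 4.3(2) shows that, with probability at least $p/2$,
$$x_k'-x_k=\big(\mathbf 1_{\{k=j\}}-p+o(1)\big)J\qquad\text{for all }k.$$
Call this a win for $j$. Let $i$ be a poorest agent, so that $Q\le n-1$. Consider a round of $n-1$ dates in which each other agent wins once.

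Within the round, $J$ changes by a factor $1+O(\varepsilon)$. Each $j\ne i$ gains $(p+o(1))J>0$, while $i$ loses $(1-p+o(1))J\ge a\varepsilon x_i$. Agent $i$ remains poorest. After at most $C/\varepsilon$ such rounds, $Q\le Q_0/2$. The probability of these rounds has a positive lower bound that does not depend on the starting node. ∎

### C.4. Verification of Example 4.4

With $\psi$ and its derivatives evaluated at $q(1-q)$,
$$T''(q)=-2(1-2q)\psi'+(p-q)\big[(1-2q)^2\psi''-2\psi'\big].$$
This is negative on $[0,p]$. For $p<q<1$ and $r=(1-q)/(n-1)$,
$$T(q)+(n-1)T(r)-1=(q-p)\big[\psi(r(1-r))-\psi(q(1-q))\big].$$
This is negative because $r<\min(q,1-q)$. Also $T'(1)-T'(0)=(1-2p)\psi'(0)>0$. Finally, $\tau=1-\psi(p(1-p))$, which gives (4.2).

For the cubic function, $\min T'=1-k(1-p+p^2)/3>0$. The Hurwicz function is a mixture of two increasing Möbius maps, so its derivative is positive as well. ∎

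## Appendix D. Proofs for Section 5

**Proof of Corollary 5.1.** A nudge with $\lambda<1$ preserves the inequality $T_i(q)>q$, so part 1 follows from Theorem 3.1. Part 2 follows from the same theorem, because $T_i(p)\ge p+\varepsilon(1-\eta)>p$.

For part 3, the nudged function $(1-\lambda)T+\lambda\,\mathrm{id}$ is again $n$-critical. The nudged economy is a $((1-\lambda)\varepsilon,\eta)$-economy around it. The nudge replaces $\tau$ by $\tau+\lambda(1-\tau)$, and multiplies both $1-\tau$ and $T''(p)$ by $1-\lambda$. The new value of $\chi$ is therefore the left side of (5.1). Apply Theorem 4.2 before and after the nudge. ∎

## References

Abreu, D., D. Pearce, and E. Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58.

Anderson, E. (2005). The dynamics of risk-sensitive allocations. *Journal of Economic Theory* 125.

Beißner, P., T. J. Boonen, and M. Ghossoub (2024). (No-)betting Pareto optima under rank-dependent utility. *Mathematics of Operations Research* 49.

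Beißner, P., T. J. Boonen, and M. Ghossoub (2026). Betting under common beliefs: The effect of probability weighting. arXiv:2602.24194.

Beißner, P., and J. Werner (2023). Optimal allocations with α-MaxMin utilities, Choquet expected utilities, and prospect theory. *Theoretical Economics* 18.

Bernard, C., X. Jiang, and R. Wang (2014). Risk aggregation with dependence uncertainty. *Insurance: Mathematics and Economics* 54.

Billot, A., A. Chateauneuf, I. Gilboa, and J.-M. Tallon (2000). Sharing beliefs: Between agreeing and disagreeing. *Econometrica* 68.

Bleichrodt, H., S. Grant, and J. Yang (2023). Testing Hurwicz expected utility. *Econometrica* 91.

Blume, L., and D. Easley (2006). If you're so smart, why aren't you rich? Belief selection in complete and incomplete markets. *Econometrica* 74.

Borovička, J. (2020). Survival and long-run dynamics with heterogeneous beliefs under recursive preferences. *Journal of Political Economy* 128.

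Condie, S. (2008). Living with ambiguity: Prices and survival when investors have heterogeneous preferences for ambiguity. *Economic Theory* 36.

Dindo, P. (2019). Survival in speculative markets. *Journal of Economic Theory* 181.

Easley, D., and L. Yang (2015). Loss aversion, survival and asset prices. *Journal of Economic Theory* 160.

Embrechts, P., H. Liu, and R. Wang (2018). Quantile-based risk sharing. *Operations Research* 66.

Epstein, L., and S. Zin (1990). "First-order" risk aversion and the equity premium puzzle. *Journal of Monetary Economics* 26.

Ghossoub, M., Q. Ren, and R. Wang (2026). Pareto optimality for distortion risk measures beyond risk aversion. arXiv:2612.25119.

Guerdjikova, A., and E. Sciubba (2015). Survival with ambiguity. *Journal of Economic Theory* 155.

Lauzier, J.-G., L. Lin, P. Wakker, and R. Wang (2026). Optimal risk sharing, equilibria, and welfare with empirically realistic risk attitudes. arXiv:2401.03328.

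Machina, M. (1982). "Expected utility" analysis without the independence axiom. *Econometrica* 50.

Prelec, D. (1998). The probability weighting function. *Econometrica* 66.

Quiggin, J. (1982). A theory of anticipated utility. *Journal of Economic Behavior and Organization* 3.

Ray, D., and A. Robson (2012). Status, intertemporal choice, and risk-taking. *Econometrica* 80.

Rieger, M. O., and M. Wang (2006). Cumulative prospect theory and the St. Petersburg paradox. *Economic Theory* 28.

Sandroni, A. (2000). Do markets favor agents able to make accurate predictions? *Econometrica* 68.

Segal, U. (1987). Some remarks on Quiggin's anticipated utility. *Journal of Economic Behavior and Organization* 8.

Tam, B., M. Ghossoub, and S. M. Pesenti (2026). Dynamic Pareto optima in multi-period pure-exchange economies. arXiv:2603.19414.
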